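# Minimax Optimal Removal of Sparse Noise from Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately sparse noise can be separated from samples of an unknown manifold. We observe $n$ points of a $d$-dimensional manifold in $\mathbb R^p$ with incoherent tangent spaces. Each entry carries Gaussian noise of level $\sigma$ and, with probability $\rho$, an arbitrary error. The known guarantee needs the neighborhoods of the clean points and a very small $\rho$. Can the neighborhoods be learned from the corrupted data? How small can the error be? We give an estimator, built from convex programs, that uses only the corrupted data and tolerates every $\rho<1/2$. It improves the known error bound by a factor $\sqrt{pk}$, where $k$ is the patch size. For manifolds of smoothness $\alpha\ge2$, with fixed dimension and coherence, we show that the minimax error per sample is of order
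$$\sigma\sqrt{\rho p\log(1/\rho)}+\min\{h^\alpha,\sqrt\rho\,h\},\qquad h=\Big(\frac{\log p}{n\log(1/\rho)}\Big)^{1/d}.$$
The upper and lower bounds match, including the logarithms.

## 1 Introduction

Many methods for high dimensional data start from a neighborhood graph, and a few large errors per sample can make that graph meaningless. Lyu, Sha, Qin, Yan, Xie and Wang [13] studied the correction of such errors in the model
$$\tilde X_i=X_i+S_i+E_i,\qquad i=1,\dots,n. \tag{1}$$
Here $X_i$ lies on a manifold $\mathcal M\subset\mathbb R^p$, $S_i$ is sparse, and $E_i$ is Gaussian. Their Nonlinear Robust PCA (NRPCA) couples Robust PCA programs [4] on overlapping patches. Their main result, Theorem 4.2 of [13], is
$$\sum_i\|\mathcal P_i(\hat S)-S^{(i)}\|_{2,1}\le C\sqrt{pn}\,\bar k\,\|\epsilon\|_2. \tag{2}$$
In this bound, $\mathcal P_i$ restricts a matrix to the $i$th patch, $S^{(i)}=\mathcal P_i(S)$, and $\|\cdot\|_{2,1}$ sums the Euclidean norms of the columns. The number $\bar k$ is the largest number of neighbors, and $\epsilon_i$ measures the Gaussian noise and the linearization error on patch $i$. The patches are formed from the unobserved points $X_i$, and the proof allows fewer than one percent of the entries to be corrupted.

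We know of no sharper bound for model (1). In the linear case, the dimension factor in the stability bound of [15] was removed for random noise by Chen, Fan, Ma and Yan [6]. That analysis does not cover curvature or patches chosen from corrupted data. For manifolds, Aamari and Levrard [2] obtained nearly optimal rates under small normal noise, Feng [10] analyzed local PCA in nonlinear factor models, and Fefferman et al. [9] treated Gaussian denoising by convex relaxation. These three works do not allow gross errors in the entries.

We improve (2) in three ways.

1. The factor $\sqrt{pn}\,\bar k$ becomes $\sqrt{n\bar k}$, and the error is controlled for each sample separately.
2. The clean neighborhoods are not needed. Any corruption rate below $1/2$ is allowed, with adversarial values, and $1/2$ is the limit.
3. We find the minimax rate jointly in $n,p,\rho,\sigma$. On manifolds with more than two derivatives, its geometric term is of smaller order than the linearization error in $\epsilon$.

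Our estimator differs from NRPCA. Its constants depend on the dimension, coherence and regularity of the manifold, which we keep fixed.

## 2 Methodology

Samples are indexed by $i,l,a$ and coordinates by $j$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B(x,u)$ for a Euclidean ball. A $d$-dimensional subspace $T$ with orthonormal basis $U$ has coherence $\mu(T)=\frac pd\max_j\|U^\top \mathbf e_j\|^2$.

Fix integers $d\ge1$ and $\alpha\ge2$, numbers $\bar\mu,L\ge1$, and $\gamma\in(0,1/2]$. All constants depend only on these five parameters.

**Assumption A (manifold).**

(a) $\mathcal M$ is a smooth, compact, connected $d$-dimensional submanifold without boundary. Its reach is at least $1$, and its tangent spaces satisfy $\mu(T_x)\le\bar\mu$.

(b) The $X_i$ are i.i.d., with a density in $[1/L,L]$ with respect to the volume measure.

(c) For each $x\in\mathcal M$, with $U$ an orthonormal basis of $T_x$, there is a polynomial map $P:\mathbb R^d\to\mathbb R^p$ such that every $y\in\mathcal M$ can be written as
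$$y=x+Uv+P(v)+R,\qquad \|v\|\le L\|y-x\|,\quad\|R\|\le L\|y-x\|^\alpha.$$
The map $P$ has only terms of degrees $2,\dots,\alpha-1$, with coefficient vectors of norm at most $L$.

Part (c) is a $C^\alpha$ condition of the type used in [2]. For $\alpha=2$ it follows from (a), with $P=0$. The reach bound fixes the unit of length. Connectedness is needed once the patches are unknown, since two components could differ by a large shift in a single coordinate.

**Assumption B (noise).** The $E_{ji}$ are i.i.d. $\mathcal N(0,\sigma^2)$, the $\omega_{ji}$ are i.i.d. Bernoulli$(\rho)$, and $X,E,\omega$ are independent. We have $S_{ji}=0$ whenever $\omega_{ji}=0$. The other entries of $S$ are arbitrary and may depend on $X,E,\omega$. For a large constant $C_*$,
$$n\ge2,\qquad C_*\log n\le p\le n,\qquad \frac{\log n}{p}\le\rho\le\frac{1-\gamma}2.$$

Since $S$ may vanish where $\omega=1$, the number $\rho$ need only be an upper bound on the corruption rate. The estimator knows $\sigma$, $\rho$ and the five parameters. Set
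$$s=\sigma\sqrt{p\log(1/\rho)},\qquad k_*=\frac{\log p}{\log(1/\rho)}\ge1,\qquad h=\Big(\frac{k_*}n\Big)^{1/d},\qquad \bar h=\Big(\frac{\log n}n\Big)^{1/d},$$
$$\mathcal R(r)=\sqrt\rho\,s+\min\{r^\alpha,\sqrt\rho\,r\}.$$

The method has three steps.

First, we locate the points from coarse to fine scales, halving the error in each round (§5). This develops the neighbor updates that [13] uses without analysis. Each round uses a low-rank fit with a robust loss and an entrywise constraint, as in [3, 7].

Second, we fit a polynomial graph over a local PCA chart (§6). Local polynomials are standard in manifold estimation [2]. We compute the fit by a sequence of $\ell_1$ problems, in the spirit of the prox-linear method [5]. Its analysis needs a restricted $\ell_1$ inequality related to one of Gong, Lai and Ma [11], who treat low-rank matrices with $\rho\le c/\log(np)$.

Third, we soft-threshold the residuals and select the scale by Lepski's method [16].

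## 3 Geometric explanation

We use the following standard facts about submanifolds of reach at least $1$; see [8, Theorem 4.18], [14, §§5–6] and [1, 2].

- **(G1)** $\operatorname{dist}(y-x,T_x)\le\|y-x\|^2/2$ for all $x,y\in\mathcal M$. Conversely, this inequality implies that the reach is at least $1$.
- **(G2)** Unit speed geodesics have acceleration at most $1$. If $\|x-y\|\le1/2$, the geodesic distance between $x$ and $y$ is at most $2\|x-y\|$.
- **(G3)** For $x\in\mathcal M$ and $u\le1/4$, the volume of $\mathcal M\cap\mathbb B(x,u)$ lies between $c_du^d$ and $C_du^d$. Hence $c\min\{u,1\}^d\le\mathbb P(X_1\in\mathbb B(x,u))\le Cu^d$ for all $u>0$.

Define the normalized norms $|x|_1=\|x\|_1/\sqrt p$ and $|x|_\infty=\sqrt p\,\|x\|_\infty$. Then $|x|_1\le\|x\|\le|x|_\infty$. Incoherence makes these norms equivalent on secants.

**Lemma 3.1.** There are constants $K,D\ge1$ such that $|x-y|_\infty\le K|x-y|_1$ and $|x-y|_\infty\le D$ for all $x,y\in\mathcal M$.

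Thus nearby points are close in every coordinate. The next lemma shows that a rough tangent estimate already gives a chart in which the manifold is nearly polynomial.

**Lemma 3.2.** Let $U$ be an orthonormal basis of $T_x$. Let $\hat U$ have orthonormal columns with $\|\hat U-U\|\le1/2$, and put $G=\hat U^\top U$. There is a polynomial map $Q$, with terms of degrees $2,\dots,\alpha-1$ and coefficient vectors of norm at most $C$, such that
$$\|y-x-UG^{-1}b-Q(b)\|\le C\|y-x\|^\alpha,\qquad b=\hat U^\top(y-x),$$
for all $y\in\mathcal M\cap\mathbb B(x,1)$. For $\alpha=2$, the left side is at most $3\operatorname{dist}(y-x,T_x)$.

The scale $h$ also has a geometric meaning. Since $p\rho^{k_*}=1$, a group of about $k_*$ nearby samples can have a coordinate that is corrupted in all of them. On that coordinate, the noise can imitate a bump of the manifold of width $h$.

## 4 Theoretical error bounds

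The first theorem is stated in the terms of (2). For a radius $\eta$, let patch $i$ consist of $X_i$ and the $k_i$ other clean points within distance $\eta$ of it, and let $\bar k=\max_ik_i$. Put
$$\epsilon_i=\|\tilde X^{(i)}-X_i\mathbf 1^\top-T^{(i)}-S^{(i)}\|_F,$$
where $T^{(i)}$ is the projection of $X^{(i)}-X_i\mathbf 1^\top$ onto $T_{X_i}$. The estimator is given neither these patches nor the $\epsilon_i$.

**Theorem 4.1.** Let Assumptions A and B hold with $\alpha=2$, and let $C\bar h\le\eta\le c$. With probability at least $1-2n^{-10}$, the fixed-radius estimator of §6 with $m$ iterations satisfies, for every $i$,
$$\|\hat S_i-S_i\|+\|\hat X_i-X_i\|\le \frac{C\epsilon_i}{\sqrt{k_i+1}}+C2^{-m}.$$
On the same event,
$$\sum_i\|\mathcal P_i(\hat S)-S^{(i)}\|_{2,1}\le C\sqrt{n\bar k}\,\|\epsilon\|_2+Cn^22^{-m}. \tag{3}$$

**Theorem 4.2.** Under Assumptions A and B, there is an event $\mathcal E$ of probability at least $1-n^{-10}$ such that the multiscale estimator of §6 satisfies
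$$\mathbb E\big[\|\hat S_i-S_i\|^2\mathbf 1_{\mathcal E}\big]\le C\,\mathcal R(h)^2\qquad\text{for every }i.$$
In particular, for $\delta\in(0,1)$, we have $\frac1n\sum_i\|\hat S_i-S_i\|\le C\mathcal R(h)/\sqrt\delta$ with probability at least $1-\delta-n^{-10}$. Moreover, $\max_i\|\hat S_i-S_i\|\le C\mathcal R(\bar h)$ on $\mathcal E$.

**Theorem 4.3.** Let $\bar\mu\ge8$, let $L$ be large enough in terms of $d$ and $\alpha$, and let $n,p,\rho$ be as in Assumption B. For every $\sigma\ge0$ and every estimator, there is an instance of Assumptions A and B for which
$$\mathbb P\Big(\frac1n\sum_i\|\hat S_i-S_i\|\ge c\,\mathcal R(h)\Big)\ge c.$$
In this instance the sampling is uniform, and $S_{ji}=\omega_{ji}f_j(X_i)$ for fixed functions $f_j$.

**Remark.** The last term of (3) is an optimization error, and $O(\log n)$ iterations make it smaller than any fixed negative power of $n$. The first term is smaller than the right side of (2) by the factor $\sqrt{p\bar k}$. For constant $\rho$, the minimax rate is
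$$\sigma\sqrt p+(\log p/n)^{\alpha/d}.$$
So the ambient dimension enters even when $\sigma=0$, but only through a logarithm.

No bound is possible at $\rho=1/2$. The manifold $\mathcal M$ with $S=a\omega$ and the manifold $\mathcal M+a\mathbf 1$ with $S=-a(1-\omega)$ are then both admissible. They give the same data, and $a$ is arbitrary.

## 5 Estimating the neighborhoods

The algorithms use constants $\theta,\kappa,\Lambda,B,C_0,\dots,C_3$, which are fixed in the appendix. Given a final radius $r_T\ge C_1(s+h)$, set $r_t=2^{T-t}r_T$, where $T\ge0$ is the smallest integer for which $r_0\ge2D$. Then $T\le C\log n$, and $r_0\le4D$ if $T\ge1$.

**Algorithm 1 (neighborhood refinement).** Set every $Z^0_a$ equal to the coordinatewise median of all the data. For $t=0,\dots,T-1$, write $r=r_t$ and $Z=Z^t$, and carry out each step for all $a$.

1. Put $J_a=\{l:|Z_l-Z_a|_\infty\le3r\}$. Over matrices $W=(W_l)_{l\in J_a}$, solve
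$$\min\sum_{l\in J_a}|\tilde X_l-W_l|_1\quad\text{subject to}\quad \max_l|W_l-Z_a|_\infty\le4r,\quad\|W-Z_a\mathbf 1^\top\|_*\le\Lambda r\sqrt{|J_a|}. \tag{4}$$
2. Call a column of $W$ *popular* if at least $\kappa|J_a|$ columns lie within $|\cdot|_1$-distance $4\theta r$ of it. Let $Y_a$ be the popular column closest to $\tilde X_a$ in $|\cdot|_1$. If there is none, put $Y_a=Z_a$.
3. Take the coordinatewise weighted median of the $\tilde X_l$, $l\in J_a$, with weights
$$\hat u_{al}=(1-4K|Y_l-Y_a|_1/r)_+.$$
Let $Z_a^{t+1}$ be its projection onto the box $\{z:|z-Z_a|_\infty\le r\}$.

The corruptions can influence which samples enter $J_a$. The weights in step 3 limit this influence, because they are close to weights that depend only on the clean points.

## 6 Optimization algorithm

From now on, polynomials are defined on $\mathbb R^d$ and have degree less than $\alpha$.

**Algorithm 2 (local fit at sample $i$ and a level $t$ with $r_t\le B^{-2}$).** Write $Z=Z^t$ and put
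$$\eta=Br_t,\qquad \hat w_l=(1-2\|Z_l-Z_i\|/\eta)_+,\qquad y_l=(\tilde X_l-Z_i)/\eta.$$
Only samples with $\hat w_l>0$ are used.

1. Let $\hat U$ hold the top $d$ left singular vectors of the matrix with columns $\hat w_l(Z_l-Z_i)/\eta$. Put $b_l^0=\hat U^\top(Z_l-Z_i)/\eta$.
2. For $k=0,\dots,m-1$, solve the linear program
$$(A^{k+1},b^{k+1})\in\arg\min_{A,b}\sum_l\hat w_l\,|y_l-\hat Ub_l-A(b_l^k)|_1. \tag{5}$$
Here $b_l\in[-1,1]^d$, and $A$ ranges over $\mathbb R^p$-valued polynomials with $\hat U^\top A\equiv0$.
3. For each $j$, let $\hat\Theta_j$ minimize $\sum_l\hat w_l|y_{jl}-q(b_l^m)|$ over scalar polynomials $q$. Return $\hat X_i^t=Z_i+\eta\hat\Theta(b_i^m)$.

**Fixed-radius estimator.** Given $\eta$, take $\alpha=2$ and $\rho=(1-\gamma)/2$. Run Algorithm 1 with $r_T=\max\{\eta/B,2C_1s\}$. Put $\hat X_i=\hat X_i^T$ if $r_T=\eta/B$, and $\hat X_i=Z_i^T$ otherwise. Return $\hat X$ and $\hat S=\tilde X-\hat X$.

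**Multiscale estimator.** Take $r_T=C_1(s+h)$, $m=\lceil\alpha\log_2n\rceil$ and $\lambda_0=C_0s/\sqrt p$. Let $\operatorname{soft}_\lambda$ denote entrywise soft thresholding at level $\lambda$, and put
$$\hat S_i^t=\begin{cases}\operatorname{soft}_{C_2\lambda_0}(\tilde X_i-\hat X_i^t)&\text{if } r_t\le B^{-2}\text{ and }r_t^{\alpha-1}\le\sqrt\rho,\\ \operatorname{soft}_{\lambda_0+r_t/\sqrt p}(\tilde X_i-Z_i^t)&\text{otherwise.}\end{cases} \tag{6}$$
Return $\hat S_i=\hat S_i^{t}$ for the largest $t$ such that $\|\hat S_i^t-\hat S_i^u\|\le2C_3\mathcal R(r_u)$ for all $u\le t$.

In total, this requires $O(n\log^2n)$ convex programs of polynomial size. We treat their solutions as exact. Ties may be broken by any fixed rule.

## 7 Conclusion

Tangent incoherence is enough to recover sparse noise from the corrupted data alone, at any corruption rate below $1/2$, and the optimal error is $\mathcal R(h)$.

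We have not tracked how the constants depend on $d$ and $\bar\mu$. Our results therefore do not cover the case where $d\bar\mu$ grows with $p$, which the statement in [13] permits. We also leave open whether the NRPCA program itself attains (3), and we have not tested the method numerically.

## References

[1] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.*, 2018.

[2] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.

[3] A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[4] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[5] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. arXiv:1904.10020.

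[6] Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. *Ann. Statist.*, 2021.

[7] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021.

[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

[9] C. Fefferman, A. Gangopadhyay, M. Lassas, J. Marty and H. Narayanan. Denoising data using convex relaxations. arXiv:2605.02327.

[10] Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

[11] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] H. Lyu, N. Sha, S. Qin, M. Yan, Y. Xie and R. Wang. Manifold denoising by nonlinear robust principal component analysis. *NeurIPS*, 2019. arXiv:1911.03831.

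[14] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.

[15] Z. Zhou, X. Li, J. Wright, E. Candès and Y. Ma. Stable principal component pursuit. *ISIT*, 2010.

[16] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

## 8 Appendix

We prove the geometric lemmas first, then the upper bounds, and finally the lower bound.

### 8.1 Proofs of the geometric lemmas

**Proof of Lemma 3.1.** By (G3), a maximal $1/8$-separated subset of $\mathcal M$ has at most $C$ points. By connectedness, any two points are joined by a chain of at most $C$ steps of length at most $1/2$. So (G2) bounds the geodesic diameter by $C$, and it bounds every geodesic distance by $C\|x-y\|$.

Along a unit speed curve in $\mathcal M$, each coordinate has derivative at most $\sqrt{\bar\mu d/p}$. Hence $|x-y|_\infty\le C\|x-y\|\le C'$. The inequality $\|z\|^2\le|z|_1|z|_\infty$ completes the proof. ∎

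**Proof of Lemma 3.2.** We have $\|G-I\|\le1/2$. Put $\ell=\|y-x\|$. Applying $\hat U^\top$ to the expansion in A(c) gives
$$v=G^{-1}(b-\hat U^\top P(v))+O(\ell^\alpha).$$
Define $V_1(b)=G^{-1}b$ and $V_{k+1}(b)=G^{-1}(b-\hat U^\top P(V_k(b)))$. The map $P$ has Lipschitz constant $O(\ell)$ on balls of radius $O(\ell)$ about the origin. By induction, $v=V_k(b)+O(\ell^{k+1})$ for $k\le\alpha-1$. Substitute $V_{\alpha-1}(b)$ into $Uv+P(v)$ and discard the terms of degree at least $\alpha$. This gives $Q$.

For $\alpha=2$, the remainder is $(I-UG^{-1}\hat U^\top)(y-x)$. This operator vanishes on $T_x$ and has norm at most $3$. ∎

### 8.2 Proofs of Theorems 4.1 and 4.2

In §8.2.1 we define good events that do not involve the values of $S$. In §8.2.2 and §8.2.3 we analyze Algorithms 1 and 2 deterministically on these events. In §8.2.4 we combine the results.

The constants are chosen in the order
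$$C_0,\ \theta,\ \kappa,\ \tau,\ \Lambda,\ B,\ C_1,\ C_2,\ C_3,\ C_4,\ C_*.$$
Here $\tau\le\theta\le1/(8K)$ are small and $B\ge60$. In §8.2.2 and §8.2.3, the generic constants $c,C$ do not depend on $\theta$ or on any later constant in this list.

Put
$$\xi_{jl}=1-2\omega_{jl},\qquad \langle x\rangle_l=p^{-1/2}\sum_j\xi_{jl}|x_j|.$$
Then $\mathbb E\xi_{jl}\ge\gamma$. The function $\langle\cdot\rangle_l$ is positively homogeneous and 1-Lipschitz for $|\cdot|_1$. For real $x,x'$,
$$|\tilde X_{jl}-x'|-|\tilde X_{jl}-x|\ge\xi_{jl}|x'-x|-2|X_{jl}+E_{jl}-x|. \tag{7}$$
This follows from the triangle inequality in each of the cases $\omega_{jl}=0$ and $\omega_{jl}=1$.

#### 8.2.1 Probabilistic estimates

Choose $C_0$ so that $2e^{-C_0^2\log(1/\rho)/2}\le\gamma\rho/2$ for all $\rho\le1/2$. The Gaussian tail bound then gives
$$\mathbb P(|E_{jl}|>\lambda_0)\le\gamma\rho/2,\qquad \mathbb E(|E_{jl}|-\lambda_0)_+^2\le\rho\sigma^2.$$
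Call the entry $(j,l)$ *bad* if $\omega_{jl}=1$ or $|E_{jl}|>\lambda_0$. Entries are bad independently, with a probability $\rho'\le\min\{2\rho,\frac12-\frac\gamma4\}$.

We use the contraction principle [12, Theorem 4.12]. For Rademacher signs $\varepsilon_u$, a bounded set $\mathcal H$, and a convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$, it gives
$$\mathbb E\,\Phi\Big(\sup_{H\in\mathcal H}\Big|\sum_u\varepsilon_u|H_u|\Big|\Big)\le\mathbb E\,\Phi\Big(2\sup_{H\in\mathcal H}\Big|\sum_u\varepsilon_uH_u\Big|\Big).$$

**Lemma 8.1.** There is a constant $k_0=k_0(\tau,\Lambda)$ such that the following hold with probability at least $1-n^{-11}$.

- **(E1)** $\langle X_l-X_a\rangle_a\ge\frac\gamma2|X_l-X_a|_1$ for all $a,l$.
- **(E2)** For all $l$, we have $\|E_l\|\le2\sigma\sqrt p$, $\sum_j\omega_{jl}\le C\rho p$, and $\|(|E_l|-\lambda_0)_+\|\le C\sigma\sqrt{\rho p}$.
- **(E3)** Every row has fewer than $n/2$ bad entries.
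- **(E4)** If $|J|\ge k_0$ and $H=(H_l)_{l\in J}$ satisfies $\max_l|H_l|_\infty\le8$ and $\|H\|_*\le2\Lambda\sqrt{|J|}$, then
$$\sum_{l\in J}\langle H_l\rangle_l\ge\gamma\sum_{l\in J}|H_l|_1-2\tau|J|.$$

**Proof.** Given $X$, Hoeffding's inequality and Lemma 3.1 show that (E1) fails for a given pair with probability at most $e^{-\gamma^2p/(8K^2)}$. Gaussian concentration and Chernoff's bound give (E2), since $\rho p\ge\log n$. Hoeffding's inequality gives (E3).

For (E4), fix $J$. Let $F$ be the supremum of $p^{-1/2}\sum_{j,l}(\omega_{jl}-\rho)|H_{jl}|$ over the admissible $H$. It suffices to show that $F\le\tau|J|$.

A $p\times|J|$ Rademacher matrix has expected operator norm at most $C(\sqrt p+\sqrt{|J|})$. Symmetrization and contraction therefore give
$$\mathbb EF\le C\Lambda|J|\,(|J|^{-1/2}+p^{-1/2})\le\tau|J|/2$$
when $|J|,p\ge k_0$. Changing one $\omega_{jl}$ changes $F$ by at most $8/p$. By the bounded differences inequality,
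$$\mathbb P(F>\tau|J|)\le e^{-\tau^2p|J|/128}.$$
There are at most $n^k$ sets of size $k$. Union bounds finish the proof, since $p\ge C_*\log n$. ∎

We next define local events, which are needed only when $T\ge1$. Fix $i$ and $t$, and put
$$r=r_t,\qquad n_t=nr^d\ge C_1k_*,\qquad \eta=Br,\qquad I=\{l:\|X_l-X_i\|\le\eta\},\qquad N=|I|.$$
With $U$ an orthonormal basis of $T_{X_i}$, define
$$v_l=U^\top(X_l-X_i)/\eta,\qquad w_l=(1-2\|X_l-X_i\|/\eta)_+,\qquad u_{al}=(1-4K|X_l-X_a|_1/r)_+.$$
For a scalar polynomial, let $\|q\|=\sup_{\|v\|\le1}|q(v)|$. By equivalence of norms, the coefficients of $q$ are bounded by $C\|q\|$, and so are $q$ and its gradient on $[-2,2]^d$. For $A=(A_1,\dots,A_p)$, put $[A]=p^{-1/2}\sum_j\|A_j\|$.

Let $\mathcal G_t(i)$ be the event that the following hold.

- **(L1)** For $x\in\mathcal M\cap\mathbb B(X_i,\eta)$ and $\theta r\le u\le\eta$, the ball $\mathbb B(x,u)$ contains between $cn\min\{u,1\}^d$ and $Cnu^d$ clean samples. These $c,C$ depend only on the constants in (G3).
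- **(L2)** For $a\in I$ and every $j$, we have $\sum_{l:(j,l)\text{ bad}}u_{al}\le(\frac12-\frac\gamma8)\sum_lu_{al}$.
- **(L3)** If $\eta\le1/B$, then for all $A$ and all $\beta_l\in\mathbb R^d$,
$$p^{-1/2}\sum_j\sum_{l\in I}(\omega_{jl}-\rho)\,|(U\beta_l)_j+w_lA_j(v_l)|\le\frac{\mathcal N(A,\beta)}B,$$
where $\mathcal N(A,\beta)=N[A]+\sum_{l\in I}\|\beta_l\|$.

This event does not depend on the choice of the basis $U$.

**Lemma 8.2.** $\mathbb P(\mathcal G_t(i)^c)\le Ce^{-c\min\{n_t,p\}}$.

**Proof.** For (L1), condition on $X_i$. Take a $\theta r/4$-net of $\mathcal M\cap\mathbb B(X_i,\eta)$, and consider the balls around its points with dyadic radii between $\theta r/2$ and $4\eta$. There are boundedly many such balls. Each ball in (L1) lies between two of them whose radii are within a factor $4$ of its own. By (G3) and Chernoff's bound, (L1) fails with probability at most $Ce^{-cn_t}$.

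Now condition on an $X$ satisfying (L1). We will use the following fact twice:
$$z=c'\log(1/\rho),\quad 0<c'\le1/2\quad\Longrightarrow\quad\rho z^2e^z\le c'z. \tag{8}$$

For (L2), at most $Cn_t$ of the weights $u_{al}$ are nonzero, and their sum is at least $cn_t$. A centered Bernoulli$(\rho')$ variable multiplied by a weight in $[0,1]$ has log moment generating function at most $\rho z^2e^z$ at $z$. For a given $(a,j)$, the failure probability is thus at most
$$\exp(-czn_t+Cn_t\rho z^2e^z)\le\rho^{c''n_t},$$
by (8) with $c'$ small. There are at most $Cpn_t$ pairs. Since $\rho^{k_*}=1/p$ and $n_t\ge C_1k_*$, the total is at most $Ce^{-cn_t}$ when $C_1$ is large.

For (L3), let $F$ be the supremum of the left side over $\mathcal N\le1$. Let $\chi=\omega-\omega'$, where $\omega'$ is an independent copy of $\omega$. Symmetrize, and apply contraction conditionally on $|\chi|$. This gives $\mathbb Ee^{\lambda F}\le\mathbb Ee^{2\lambda F'}$ for $\lambda>0$, where
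$$F'=\max\Big\{\max_j\sup_{\|q\|\le1}\Big|\frac1N\sum_{l\in I}\chi_{jl}w_lq(v_l)\Big|,\ \max_{l\in I}\Big\|\frac1{\sqrt p}\sum_j\chi_{jl}U^\top\mathbf e_j\Big\|\Big\}.$$
Expand $q$ in monomials and use incoherence. Then $F'$ is at most the maximum of $C(p+N)$ sums of the form $M^{-1}\sum_{u=1}^Ma_u\chi_u$. In each sum, $M\in\{N,p\}$, the $\chi_u$ are independent, and the $a_u$ are fixed with $|a_u|\le C'$.

Put $M_0=\min\{N,p\}$ and $\lambda=zM_0/(2C')$. Since $\mathbb Ee^{x\chi_u}\le\exp(\rho x^2e^{|x|})$, we obtain
$$\mathbb P(F>1/B)\le C(p+N)\exp\Big(-\frac{zM_0}{2C'B}+M_0\rho z^2e^z\Big)\le C(p+N)\rho^{cM_0},$$
again by (8). If $N\le p$, this is at most $Ce^{-cn_t}$, because $N\ge cn_t\ge cC_1k_*$. If $N>p$, it is at most $Cn\rho^{cp}\le Ce^{-c''p}$. ∎

Let $\mathcal E$ be the intersection of (E1)–(E4) with all the events $\mathcal G_t(i)$ for which $n_t\ge C_4\log n$. For large $C_4$ and $C_*\ge C_4$, the two lemmas give
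$$\mathbb P(\mathcal E)\ge1-n^{-10},\qquad\mathbb P(\mathcal E\cap\mathcal G_t(i)^c)\le Ce^{-cn_t}\quad\text{for all }i,t. \tag{9}$$
We also take $C_1$ so large that $2\sigma\sqrt p\le\tau r_t$ and $\lambda_0\sqrt p\le r_t/4$ for all $t$.

#### 8.2.2 Recovering the neighborhoods

**Lemma 8.3.** Suppose that $\mathcal E$ holds and that $\mathcal G_u(i)$ holds for all $u<t$. Then, for every $l$,
$$|Z_l^t-X_l|_\infty\le\begin{cases}r_t&\text{if }\|X_l-X_i\|\le Br_t,\\ \|X_l-X_i\|/10&\text{otherwise.}\end{cases} \tag{10}$$

**Proof.** At $t=0$, every $l$ falls under the first case. By (E3), the error is at most $D+\lambda_0\sqrt p\le r_0$.

Assume (10) up to level $t$, and assume $\mathcal G_t(i)$. Write $r=r_t$, and take any $a$ with $\|X_a-X_i\|\le3Br/4$.

*The patch.* If $\|X_l-X_i\|>Br$, then $\|Z_l-Z_a\|\ge0.9Br-0.75Br-r>3r$. Hence every member of $J=J_a$ falls under the first case of (10), and
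$$\{l:|X_l-X_a|_\infty\le r\}\subseteq J\subseteq\{l:|X_l-X_a|_\infty\le5r\}.$$
Also $|X_l-Z_a|_\infty\le4r$ for $l\in J$.

By (L1), $cn_t\le|J|\le Cn_t$, so $|J|\ge k_0$ when $C_1$ is large. Again by (L1), we can fix $\kappa=c\theta^d$ so that at least $2\kappa|J|$ indices satisfy $\|X_l-X_a\|\le\theta r$. These indices belong to $J$ by Lemma 3.1.

*The convex program.* Choose a maximal $\tau r$-separated subset of $\{X_l:l\in J\}$. By (G3), it has at most $C\tau^{-d}$ points. Let $\bar X_l$ be the point of this subset nearest to $X_l$.

The matrix $\bar X-Z_a\mathbf 1^\top$ has rank at most $C\tau^{-d}$ and Frobenius norm at most $4r\sqrt{|J|}$. So $\bar X$ is feasible in (4) if $\Lambda=C\tau^{-d/2}$. Optimality, (7) and (E4) give
$$\gamma\sum_{l\in J}|W_l-\bar X_l|_1-2\tau r|J|\le2\sum_{l\in J}|X_l+E_l-\bar X_l|_1\le4\tau r|J|.$$
Thus $\sum_{l\in J}|W_l-X_l|_1\le7\tau r|J|/\gamma$. Call $l$ *accurate* if $|W_l-X_l|_1\le\theta r$. With $\tau<\gamma\theta\kappa/7$, fewer than $\kappa|J|$ indices are inaccurate.

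*The selection.* More than $\kappa|J|$ accurate indices have $\|X_l-X_a\|\le\theta r$. Their columns are popular, and they lie within $2\theta r$ of $X_a$ in $|\cdot|_1$.

Every popular column lies within $4\theta r$ of an accurate one. Hence $|Y_a-X_l|_1\le5\theta r$ for some $l$, and
$$|\tilde X_a-X_l|_1\le|\tilde X_a-Y_a|_1+5\theta r\le|\tilde X_a-X_a|_1+7\theta r.$$
By (7) and (E1), $\frac\gamma2|X_l-X_a|_1\le7\theta r+2|E_a|_1\le9\theta r$. Therefore
$$|Y_a-X_a|_1\le23\theta r/\gamma. \tag{11}$$

*The median.* Now let $\|X_a-X_i\|\le Br/2$. Then (11) applies to every index in $J_a$. The weights $u_{al}$ vanish unless $|X_l-X_a|_\infty\le r/4$, so they are supported in $J_a$. Their sum is at least $cn_t$. We can therefore fix $\theta$ so that
$$\sum_{l\in J_a}|\hat u_{al}-u_{al}|\le C\theta n_t\le\frac\gamma8\sum_lu_{al}.$$

Fix $j$. Put $\varsigma_l=1$ if $|\tilde X_{jl}-X_{ja}|\le r/(2\sqrt p)$, and $\varsigma_l=-1$ otherwise. If $u_{al}>0$ and $(j,l)$ is not bad, then $\varsigma_l=1$. By (L2), $\sum_lu_{al}\varsigma_l\ge\frac\gamma4\sum_lu_{al}$. Hence $\sum_l\hat u_{al}\varsigma_l>0$.

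The weighted median therefore lies within $r/(2\sqrt p)$ of $X_{ja}$. The box in step 3 contains $X_a$, so the projection does not increase this error. This proves the first case of (10) at level $t+1$.

For the second case, let $u\le t$ be the last level at which $\|X_l-X_i\|\le Br_u$. The box constraints allow $Z_l$ to move by at most $2r_u$ after that level. Its error is thus at most $3r_u<6\|X_l-X_i\|/B\le\|X_l-X_i\|/10$. ∎

#### 8.2.3 Bounding the error of the local fit

In this subsection we assume $\mathcal E$, $\mathcal G_t(i)$, (10) and $\eta=Br_t\le1/B$. By (10), the weights $\hat w_l$ vanish outside $I$, and $|\hat w_l-w_l|\le4/B$ on $I$. All sums over $l$ run over $I$.

**Lemma 8.4.** For large $B$, every scalar polynomial satisfies
$$\sum_lw_l|q(v_l)|\ge cN\|q\|. \tag{12}$$
Moreover, the basis $U$ can be chosen so that
$$\|\hat U-U\|\le C/B,\qquad\|\hat U^\top x\|\le C|x|_1\quad\text{for all }x. \tag{13}$$

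**Proof.** By equivalence of norms, there is a $v$ with $\|v\|\le1/8$ such that $|q|\ge c\|q\|$ on $\mathbb B(v,2c_1)$. Here $c_1\le1/8$ is a constant.

By (G2), the point $\exp_{X_i}(\eta Uv)$ lies within $\eta^2$ of $X_i+\eta Uv$. If $B\ge1/c_1$, every sample within $c_1\eta$ of this point has $w_l\ge1/2$ and $\|v_l-v\|\le2c_1$. By (L1), there are at least $cN$ such samples. This proves (12).

Let $M$ be the matrix in step 1 of Algorithm 2, and let $M_0$ have columns $w_lUv_l$. By (10) and (G1), $\|M-M_0\|\le C\sqrt N/B$. Applying (12) to linear $q$ and using Cauchy–Schwarz gives $\sigma_d(M_0)\ge c\sqrt N$. Hence $\sigma_d(M)\ge c\sqrt N/2$.

Write $\hat U=M\hat V\Sigma^{-1}$, where $\hat V$ and $\Sigma$ hold the top $d$ right singular vectors and singular values. Since $M_0$ has range $T_{X_i}$, we get $\|(I-UU^\top)\hat U\|\le C/B$. This gives the first part of (13) after a rotation of $U$.

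By Lemma 3.1 and (10), the entries of $M$ are at most $C/\sqrt p$ in absolute value. So the rows of $\hat U$ have norm at most $C/\sqrt p$, which gives the second part. ∎

Put $b_l^*=\hat U^\top(X_l-Z_i)/\eta$. Then $\|b_l^*-v_l\|\le C/B$. When $\hat w_l>0$, we also have $b_l^*,b_l^0\in[-1,1]^d$ and $\|b_l^0-b_l^*\|\le1/B$. Let $G,Q$ be given by Lemma 3.2 at $X_i$, and define
$$A_*(b)=(I-\hat U\hat U^\top)\Big(\frac{X_i-Z_i}\eta+UG^{-1}(b-b_i^*)+\frac{Q(\eta(b-b_i^*))}{\eta}\Big),\qquad\Theta(b)=\hat Ub+A_*(b).$$
Then $\hat U^\top A_*\equiv0$. By (10), (13) and $\eta\le1/B$, the coefficient vectors of $A_*$ have norm at most $C/B$. Hence $[A_*]\le C/B$. Lemma 3.2 gives
$$X_l=Z_i+\eta\Theta(b_l^*)+R_l,\qquad\|R_l\|\le C\eta^\alpha,\qquad R_i=0. \tag{14}$$
For $\alpha=2$, it also gives $\|R_l\|\le3\operatorname{dist}(X_l-X_i,T_{X_i})$.

**Lemma 8.5.** There is a constant $c_0>0$ such that the following holds for large $B$. Let $b_l\in[-1,1]^d$ be given for the indices with $\hat w_l>0$, and suppose that $N^{-1}\sum_l\hat w_l\|b_l-b_l^*\|\le c_0$. Then
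$$\sum_l\big\langle\hat U\beta_l+\hat w_lA(b_l)\big\rangle_l\ge c\,\mathcal N(A,\beta)\qquad\text{whenever }\hat U^\top A\equiv0, \tag{15}$$
$$\sum_l\xi_{jl}\hat w_l|q(b_l)|\ge cN\|q\|\qquad\text{for all }j,q. \tag{16}$$

**Proof.** Put $H_l=U\beta_l+w_lA(v_l)$. Since $\hat U^\top H_l=G\beta_l$, (13) gives $\|\beta_l\|\le C|H_l|_1$. It follows that $w_l|A(v_l)|_1\le C|H_l|_1$. Summing over $l$ and applying (12) to each row yields $\sum_l|H_l|_1\ge c\mathcal N$. By (L3),
$$\sum_l\langle H_l\rangle_l\ge(\gamma c-2/B)\,\mathcal N.$$
Similarly, (12) and (L3), with $\beta=0$ and a single nonzero row, give
$$\sum_l\xi_{jl}w_l|q(v_l)|\ge(\gamma c-2/B)N\|q\|.$$

It remains to replace $U,w,v$ by $\hat U,\hat w,b$. We have $|(\hat U-U)\beta_l|_1\le C\|\beta_l\|/B$, and for every $q$,
$$\sum_l|\hat w_lq(b_l)-w_lq(v_l)|\le C(c_0+1/B)N\|q\|.$$
These errors are absorbed when $c_0$ is small and $B$ is large. ∎

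**Lemma 8.6.** Put $\bar R=N^{-1}\sum_l\|R_l\|$. For large $B$ and every $j$,
$$|\hat X_{ji}^t-X_{ji}|\le\frac CN\sum_l(|R_{jl}|+|E_{jl}|)+\frac C{\sqrt p}\big(\bar R+\sigma\sqrt p+2^{-m}\big). \tag{17}$$

**Proof.** Put $e_l=(R_l+E_l)/\eta$, so that $y_l=\Theta(b_l^*)+e_l+S_l/\eta$. Define
$$\nu=\|e_i\|+\frac1N\sum_l\|e_l\|\le\frac CB,\qquad\delta_k=\frac1N\sum_l\hat w_l\|b_l^k-b_l^*\|,\qquad\Delta_k=\delta_k+\|b_i^k-b_i^*\|.$$

Suppose that $\delta_k\le c_0$. The pair $(A_*,b^*)$ is feasible in (5). Apart from the sparse noise, its residual is $e_l+A_*(b_l^*)-A_*(b_l^k)$. Apply (7), and then (15) with $A=A^{k+1}-A_*$ and $\beta_l=\hat w_l(b_l^{k+1}-b_l^*)$. This gives
$$[A^{k+1}-A_*]+\delta_{k+1}\le C\nu+C[A_*]\delta_k\le C\nu+C\delta_k/B.$$
Since $\delta_0\le1/B$, induction shows that $\delta_k\le c_0$ for all $k$.

Next, $\hat w_i=1$. So $b_i^{k+1}$ minimizes the $i$th term of (5) when $A=A^{k+1}$ is held fixed. Apply (7), and then (15) with $A=0$ and only $\beta_i$ nonzero. This gives
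$$\|b_i^{k+1}-b_i^*\|\le C\|e_i\|+C[A^{k+1}-A_*]+C\|b_i^k-b_i^*\|/B.$$
For large $B$, the last two displays yield $\Delta_{k+1}\le C\nu+\Delta_k/2$. Thus $\Delta_m\le C\nu+2^{-m}$.

For step 3, compare $\hat\Theta_j$ with $\Theta_j$. By (7) and (16),
$$\|\hat\Theta_j-\Theta_j\|\le \frac CN\sum_l|e_{jl}|+C\|\Theta_j\|\delta_m.$$
Since $R_i=0$, it follows that
$$|\hat X_{ji}^t-X_{ji}|=\eta\,|\hat\Theta_j(b_i^m)-\Theta_j(b_i^*)|\le \frac{C\eta}N\sum_l|e_{jl}|+C\eta\|\Theta_j\|\Delta_m.$$
Finally, (16) at $b=b^*$, together with (14) and Lemma 3.1, gives
$$\|\Theta_j\|\le\frac CN\sum_l\hat w_l|\Theta_j(b_l^*)|\le\frac C{\sqrt p}+\frac C{N\eta}\sum_l|R_{jl}|.$$
We have $\Delta_m\le C$ and $\eta\Delta_m\le C(\bar R+\sigma\sqrt p+2^{-m})$. These bounds give (17). ∎

#### 8.2.4 Deriving the error bounds

**Proof of Theorem 4.1.** Enlarge $\omega$ by independent coin flips so that $\rho=(1-\gamma)/2$. Then $s\le C\sigma\sqrt p$.

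Choose the constants in the range of $\eta$ so that $\eta\le1/B$, $\eta/B\ge2C_1h$ and $n(\eta/B)^d\ge C_4\log n$. Then $r_T\ge C_1(s+h)$, and all the local events hold on $\mathcal E$.

If $r_T>\eta/B$, Lemma 8.3 gives $\|\hat X_i-X_i\|\le r_T\le C\sigma\sqrt p$.

Otherwise $I$ is the $i$th clean patch, and $N=k_i+1$. Taking the Euclidean norm of (17) gives
$$\|\hat X_i-X_i\|\le C(\bar R+\sigma\sqrt p+2^{-m}).$$
By the bound after (14), Cauchy–Schwarz and (E2),
$$\bar R\le \frac{3}{\sqrt N}\|X^{(i)}-X_i\mathbf 1^\top-T^{(i)}\|_F\le\frac{3\epsilon_i}{\sqrt N}+6\sigma\sqrt p.$$
In both cases, $\|\hat S_i-S_i\|\le\|\hat X_i-X_i\|+2\sigma\sqrt p$.

Given $X$, the number $\epsilon_i$ is the norm of a shifted Gaussian vector of dimension $p(k_i+1)$. A noncentral chi-square variable stochastically dominates the central one. Hence, outside an event of probability $ne^{-cp}$,
$$\epsilon_i\ge\tfrac12\sigma\sqrt{p(k_i+1)}\qquad\text{for all }i.$$
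This proves the bound for each sample. By (G3) and the lower bound on $\eta$, we also have $\bar k\ge1$ outside an event of probability $n^{-11}$.

Sample $l$ belongs to exactly $k_l+1$ patches. The left side of (3) therefore equals $\sum_l(k_l+1)\|\hat S_l-S_l\|$, and Cauchy–Schwarz gives (3). ∎

**Proof of Theorem 4.2.** Fix $i$ and work on $\mathcal E$. Let $t^*$ be the largest $t\le T$ such that $\mathcal G_0(i),\dots,\mathcal G_t(i)$ all hold. Put $t^*=0$ if $T=0$ or if $\mathcal G_0(i)$ fails. We claim that
$$\|\hat S_i^t-S_i\|\le C_3\mathcal R(r_t)\qquad\text{for all }t\le t^*. \tag{18}$$
We use the scalar inequality
$$|\operatorname{soft}_\lambda(x+e)-x|\le2\lambda\mathbf 1_{x\ne0}+(|e|-\lambda)_+.$$

In the second case of (6), which includes $t=0$, Lemma 8.3 and (E2) bound the error by $C\sqrt\rho\,(s+r_t)$. In that case $\sqrt\rho\,r_t\le Cr_t^\alpha$, so (18) holds.

In the first case, insert $|E_{jl}|\le\lambda_0+(|E_{jl}|-\lambda_0)_+$ into (17). For a suitable $C_2$, this gives $|E_{ji}+X_{ji}-\hat X^t_{ji}|\le C_2\lambda_0+\zeta_j$, where
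$$\zeta_j=(|E_{ji}|-\lambda_0)_++\frac CN\sum_l\big(|R_{jl}|+(|E_{jl}|-\lambda_0)_+\big)+\frac C{\sqrt p}(\bar R+2^{-m}).$$
By (E2), (14) and $2^{-m}\le n^{-\alpha}\le r_t^\alpha$, we have $\|\zeta\|\le C(\sqrt\rho\,s+r_t^\alpha)$. The error is therefore at most $C(\sqrt\rho\,s+r_t^\alpha)$. Here $r_t^\alpha\le\sqrt\rho\,r_t$, so (18) holds again.

By (18), level $t^*$ passes the selection test. The selected level is thus at least $t^*$, and
$$\|\hat S_i-S_i\|\le3C_3\mathcal R(r_{t^*}).$$
Considering the cases $s\ge h$ and $s<h$ shows that $\mathcal R(r_T)\le C\mathcal R(h)$. Also $\mathcal R(r_{T-u})\le2^{\alpha u}\mathcal R(r_T)$.

If $t^*=T-u$ with $u\ge1$, then $\mathcal G_{t^*+1}(i)$ or $\mathcal G_0(i)$ fails. Since $n_0\ge n_{t^*+1}\ge2^{u-1}$, (9) gives
$$\mathbb E\big[\|\hat S_i-S_i\|^2\mathbf 1_{\mathcal E}\big]\le C\mathcal R(h)^2\Big(1+\sum_{u\ge1}4^{\alpha u}e^{-c2^u}\Big)\le C\mathcal R(h)^2.$$
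Jensen's and Markov's inequalities give the bound in probability.

Finally, on $\mathcal E$ we have either $t^*=T$ or $n_{t^*+1}<C_4\log n$. In the latter case $r_{t^*}\le C\bar h$. Since $h\le C\bar h$, the uniform bound follows. ∎

### 8.3 Proof of Theorem 4.3

The auxiliary notation in this subsection is independent of §8.2. We treat the two terms of $\mathcal R(h)$ separately, and use the construction that gives the larger one. Both constructions rely on the following lemma.

**Lemma 8.7.** Fix $M$ disjoint blocks of coordinates. Suppose that, for every sample $i$ and every block, the block contains a $j$ with $|\hat S_{ji}-S_{ji}|\ge a/2$ with probability at least $c'$. Then, with probability at least $c'/2$,
$$\frac1n\sum_i\|\hat S_i-S_i\|\ge c'a\sqrt M/4.$$

**Proof.** Let $F_i\in[0,1]$ be the fraction of such blocks for sample $i$. Then $\|\hat S_i-S_i\|\ge\frac a2\sqrt{MF_i}\ge\frac a2\sqrt M\,F_i$. The average of the $F_i$ lies in $[0,1]$ and has mean at least $c'$. So it is at least $c'/2$ with probability at least $c'/2$. ∎

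#### 8.3.1 A family of admissible manifolds

Let $\Sigma\subset\mathbb R^{d+1}$ be the sphere of radius $4$, and put $p'=\lfloor p/2\rfloor$. Let $O:\mathbb R^{d+1}\to\mathbb R^{p-p'}$ be the linear isometry that repeats each coordinate $\lfloor p/(2d+2)\rfloor$ times, rescales, and pads with zeros.

Let $g:\mathbb R^{d+1}\to\mathbb R^{p'}$ be smooth, with
$$\|D^og\|\le1/2\quad(1\le o\le\alpha),\qquad\|\nabla g_j\|\le p^{-1/2}\quad\text{for all }j. \tag{19}$$
Put $F(z)=(Oz,g(z))$. We check that $F(\Sigma)$, with the uniform distribution, satisfies Assumption A.

Every coordinate of a unit tangent vector is at most $\sqrt{(4d+4)/p}$ in absolute value. So the coherence is at most $8$. The volume element is between $1$ and $2^{d/2}$ times that of $\Sigma$.

For $z,z'\in\Sigma$, the component of $z'-z$ normal to $\Sigma$ at $z$ has length $\|z'-z\|^2/8$. Hence
$$\operatorname{dist}\big(F(z')-F(z),T_{F(z)}\big)\le\Big(\frac14+\frac{\sqrt2}8\Big)\|z'-z\|^2\le\frac12\|F(z')-F(z)\|^2.$$
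By (G1), the reach is at least $1$.

For A(c), apply Taylor's theorem to $F\circ\exp_z$ on the ball of radius $4\pi$. Its derivatives up to order $\alpha$ are bounded in terms of $d$ and $\alpha$. Its differential at $0$ has the form $UG$, where $G$ has singular values in $[1,\sqrt2]$. Every point is $y=F(\exp_zw)$ for some $w$ in this ball with $\|w\|\le\frac\pi2\|y-F(z)\|$. We take $v=Gw$.

#### 8.3.2 The Gaussian term

Assume $\sigma>0$. Take $g=0$ and $S=a\omega$, where
$$b=\lfloor1/\rho\rfloor\ge2,\qquad a^2=\tfrac12\sigma^2\log b.$$
Form $M=\lfloor p/b\rfloor\ge\rho p/2$ blocks of size $b$. A given block of a given sample contains exactly one corrupted entry with probability $b\rho(1-\rho)^{b-1}\ge1/8$.

Condition on this event, on $X$, and on all the data outside the block. The position of the corrupted entry is then uniform. An estimator whose errors in the block are all below $a/2$ identifies this position.

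Let $\mathcal L_j$ be the likelihood ratio of position $j$ against pure Gaussian noise, and let $\mathbb E_0$ denote expectation under pure noise. Any rule identifies the position with probability at most
$$\frac1b\,\mathbb E_0\max_j\mathcal L_j\le\frac1b\Big(\sum_j\mathbb E_0\mathcal L_j^2\Big)^{1/2}=\frac1b\big(be^{a^2/\sigma^2}\big)^{1/2}\le2^{-1/4}.$$
Lemma 8.7 now gives the lower bound $ca\sqrt M\ge c\,\sigma\sqrt{\rho p\log(1/\rho)}$.

#### 8.3.3 The geometric term

Put
$$k=\max\{1,\lfloor k_*/(2d)\rfloor\},\qquad r=c_1(k/n)^{1/d},\qquad b=\lceil\rho^{-k}\rceil,$$
where $c_1$ is small. Then $r\asymp h$ and $2\le b\le p'$. Among the last $p'$ coordinates, form $M=\lfloor p'/b\rfloor\asymp p\rho^k$ blocks of size $b$.

Let $\{z_q\}$ be a maximal $2r$-separated subset of $\Sigma$. Fix a smooth $\psi:\mathbb R^{d+1}\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$ and is supported in the open unit ball. The functions $\psi_q(z)=\psi((z-z_q)/r)$ have disjoint supports.

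For each $q$ and each block $u$, choose a coordinate $j(q,u)$ uniformly and independently in that block. Set
$$g(z)=a\sum_q\psi_q(z)\sum_{u=1}^M\mathbf e_{j(q,u)},\qquad a=c_2\min\Big\{\frac{r^\alpha}{\sqrt M},\frac r{\sqrt p}\Big\}.$$
For small $c_2$, this $g$ satisfies (19).

The matrix $Dg^\top Dg=a^2M\sum_q\nabla\psi_q\nabla\psi_q^\top$ does not depend on the choices $j(q,u)$. A uniform sample can therefore be written as $X_i=F(\zeta_i)$, where the $\zeta_i$ are i.i.d. and independent of these choices. Their density on $\Sigma$ is bounded above and below by constants.

In the blocks, let every entry with $\omega_{ji}=1$ have its clean value replaced by $a\sum_q\psi_q(\zeta_i)$. Put $S_{ji}=0$ everywhere else. For each fixed manifold, this noise has the form $\omega_{ji}f_j(X_i)$. We reveal $E$ and all the $\zeta_i$ to the estimator, which can only help it.

Let $I_q=\{l:\psi_q(\zeta_l)>0\}$. On block $u$ and the samples in $I_q$, the data reduce to a binary array. Row $j(q,u)$ consists of ones, and the other rows show $\omega$. Different arrays are independent. The likelihood is the same for every candidate row consisting of ones, and it is zero for all other rows. So, given the data, $j(q,u)$ is uniform among the rows of ones.

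Fix $i$ and $u$. With probability at least $c$, we have $\psi_q(\zeta_i)=1$ for some $q$. Given this, the expected number of other samples in $I_q$ is at most $Cnr^d\le k/2$. Hence $|I_q|\le k$ with conditional probability at least $1/2$. In that case, there is a second row of ones with probability at least
$$1-(1-\rho^k)^{b-1}\ge1-e^{-1/2}.$$

On the rows of ones, $S_{ji}=0$ for $j=j(q,u)$, and $S_{ji}=a$ otherwise. If there are at least two such rows, every estimator errs by at least $a/2$ on one of them with conditional probability at least $1/2$.

Lemma 8.7 thus applies under the random choice of manifold. Its conclusion then holds for at least one fixed choice. The resulting lower bound is
$$ca\sqrt M\ge c\min\{r^\alpha,\rho^{k/2}r\}.$$

If $k=1$, this is at least $c\min\{h^\alpha,\sqrt\rho\,h\}$. If $k\ge2$, then $k\le k_*/(2d)$, and so
$$\rho^{k/2}\ge p^{-1/(4d)}\ge n^{-1/(4d)}\ge r\ge r^{\alpha-1}.$$
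The third inequality holds for large $n$, which Assumption B ensures. The lower bound is then $cr^\alpha\ge ch^\alpha$. Together with §8.3.2, this proves Theorem 4.3. ∎
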